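\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title[A Sharp Step Size Threshold]{A Sharp Step Size Threshold for Stochastic Iterative Singular Tube Hard Thresholding}
\author{Claude}
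\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 15A69; Secondary: 62L20, 68W20, 65F55, 94A12}
\keywords{Tensor recovery, tubal rank, hard thresholding, stochastic algorithm, global convergence, phase transition}

\begin{document}

\begin{abstract}
Stochastic iterative singular tube hard thresholding recovers an $n_1\times n_2\times n_3$ tensor of tubal rank $r$ by truncating a t-SVD after each stochastic gradient step. Its known guarantee gives no contraction when a step uses a single measurement. We determine for which step sizes this version of the algorithm works. Consider one pass over Gaussian measurements, with $r,n_3$ fixed and $n_1,n_2$ large and comparable. Write the step size as $g/d$, where $d=r(n_1+n_2)n_3$. The threshold for global convergence is $g_*=2/(1+n_1n_2/(n_1+n_2)^2)$, which is $8/5$ for square slices. Below it, the squared relative error after $t$ steps is $\exp(-g(2-g)t/d)$ up to a factor polynomial in the dimension. This holds for every initial point and every target, with no dependence on the condition number. For $g_*<g<2$ the algorithm still converges locally, but from zero it fails on perfectly conditioned targets for a stretched exponential time.
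\end{abstract}

\maketitle

\section{Introduction}

Multi-way data are often observed through linear measurements that arrive one at a time and are too numerous to store. If the underlying tensor has low rank, it is natural to keep only a low-rank estimate and to update it after each measurement. The t-product of Kilmer and Martin \cite{KM} suits this purpose, since a best approximation of given tubal rank is obtained by truncating a t-SVD.

Grotheer, Li, Ma, Needell and Qin \cite{GLMNQ} proposed such a method, stochastic iterative singular tube hard thresholding (StoISTHT). Their analysis, like those in \cite{NNW,Tucker}, requires each step to contract strongly enough to absorb a factor $2$ lost in the truncation. A step based on one measurement can never do this (see Section~\ref{sec:alg}), and the stochastic experiments in \cite{GLMNQ} use batches comparable to the number of degrees of freedom. Two questions remain. Does StoISTHT recover the tensor when it truncates after every single measurement? If so, how large may the step size be?

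The existing theory does not answer these questions, even for matrices. The Kaczmarz methods of \cite{JN,SR} process many measurements between truncations, and \cite{SR} reports that hard thresholding after every Kaczmarz update is ineffective. The linear rates for online matrix completion in \cite{JKN,ZCZ} are local. The closest result is that of Li, Cai, Chen and Xia \cite{LCCX} on online Riemannian gradient descent for Tucker rank. It allows noise and sub-Gaussian designs, and its rate is free of the condition number. However, the initial error must be a small fraction of the least singular value, and the step size must be below the inverse number of degrees of freedom by logarithmic factors. Global guarantees are known for phase retrieval \cite{TV}, and at a sublinear, gap-dependent rate for a factored scheme \cite{DOR}. Recent work on tubal rank treats the factored landscape \cite{AHLL} and full gradient descent from small initialization \cite{Liu}.

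In this paper we answer both questions for Gaussian measurements. Let $d=r(n_1+n_2)n_3$ and let the step size be $g/d$. We show that one pass of StoISTHT converges from every initial point, to every target of tubal rank at most $r$, when
\[
g<g_*=\frac{2}{1+n_1n_2/(n_1+n_2)^2},
\]
and we find its exact exponential rate (Theorem~\ref{thm:conv}). The constants do not depend on the target, whose Fourier slices may be ill conditioned or rank deficient. The threshold is sharp, although local convergence persists up to $g=2$ (Theorem~\ref{thm:fail}). The best choice $g=1$ always lies below $g_*$. It reaches relative error $\varepsilon$ after $2d\log(1/\varepsilon)+O(d\log d)$ measurements. The results extend to sampling with replacement from far fewer measurements than the tensor has entries (Theorem~\ref{thm:repl}). To our knowledge they are new also in the matrix case $n_3=1$.

We describe the algorithm by a differential equation in fixed dimension, an approach that goes back to work such as \cite{SS} and is developed rigorously in \cite{BGJ,WEL}. In particular, Wang, Eldar and Lu \cite{WEL} found step size transitions for subspace tracking in this way. Such limits describe bounded time intervals for a given spectrum. The additional observation here is that the error obeys one equation which does not involve the target, and that all its equilibria are unstable when $g<g_*$. To leave these equilibria we adapt an idea of Pemantle \cite{Pem}, and we combine it with the method of Kurdyka and D'Acunto for bounding the length of gradient trajectories \cite{Kur,DK}.

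Section~\ref{sec:pre} collects notation and a perturbation lemma. Section~\ref{sec:alg} describes the algorithm and reduces it to fixed dimension. The main results are proved in Section~\ref{sec:cnvg}, and Section~\ref{sec:con} lists what remains open.

\section{Preliminaries}\label{sec:pre}

\subsection{Tensor Algebra}
Tensors are written in calligraphic letters. For matrices, $\norm{\cdot}$ and $\norm{\cdot}_2$ are the Frobenius and spectral norms, $\ip XY=\re\tr X^*Y$, and $X^\dagger$ is the pseudoinverse. The singular values are $\sigma_1\ge\sigma_2\ge\cdots$. The orthogonal projection onto a subspace $U$ is $P_U$, and $P_U^\perp=I-P_U$.

Apply the unitary discrete Fourier transform to the tubes of $\cX\in\R^{n_1\times n_2\times n_3}$. Keep the frontal slices at self-conjugate frequencies, which are real. From each conjugate pair of slices keep one, multiplied by $\sqrt2$. We call the resulting matrices $X_k$ the \emph{blocks} of $\cX$. Block $k$ has entries in a field $\mathbb F_k\in\{\R,\mathbb C\}$ of real dimension $\beta_k$, and $\sum_k\beta_k=n_3$. The map $\cX\mapsto(X_k)_k$ is a real linear isometry onto $\bigoplus_k\mathbb F_k^{n_1\times n_2}$. It therefore sends a standard Gaussian tensor to blocks whose real coordinates are independent standard Gaussians.

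The tubal rank of $\cX$ is $\max_k\rank X_k$, and $\TT_r$ is the set of tensors of tubal rank at most $r$. The singular tube hard thresholding operator $\cH_r$ replaces each block by its rank-$r$ truncated SVD \cite{KM,GLMNQ}. Matrix formulas below are understood block by block, and we often omit the index $k$.

\subsection{Perturbation of the Thresholding Operator}
Expansions of the following kind are known \cite{VCR}. We include a proof because we need constants that do not depend on $\sigma_1(X)$ or on the dimensions.

\begin{lemma}\label{lem:svd}
Let $X$ be a matrix of rank at most $r$. Put $X'=\cH_r(X+\Delta)$, $\epsilon=\norm\Delta_2$ and $\sigma=\sigma_r(X)$. Then
\begin{equation}\label{eq:crude}
\norm{X'-X}_2\le2\epsilon,\qquad \norm{X'}^2\le\norm X^2+2\ip X\Delta+16r\epsilon^2 .
\end{equation}
If $\sigma>0$, let $U,V$ be the ranges of $X,X^*$ and let $B_1(\Delta)=\Delta-P_U^\perp\Delta P_V^\perp$. Then
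\begin{equation}\label{eq:first}
\norm{X'-X-B_1(\Delta)}_2\le16\epsilon^2/\sigma .
\end{equation}
If moreover $\epsilon\le\sigma/4$, then $X'=X+\sum_{j\ge1}B_j(\Delta,\dots,\Delta)$, where $B_j$ is a real $j$-linear map of norm at most $(2/\sigma)^{j-1}$ for the spectral norm, and
\[
B_2(\Delta,\Delta)=P_U^\perp\Delta X^\dagger\Delta P_V^\perp+P_U^\perp\Delta P_V^\perp\Delta^*X^{\dagger*}+X^{\dagger*}\Delta^*P_U^\perp\Delta P_V^\perp .
\]
\end{lemma}

\begin{proof}
The discarded part $Y=X+\Delta-X'$ satisfies $\norm Y_2\le\epsilon$ and $\ip{X'}Y=0$. Hence $\norm{X'-X}_2\le2\epsilon$ and
\[
\norm{X'}^2-\norm X^2=2\ip X\Delta+2\ip{X'-X}Y+\norm{X'-X}^2 .
\]
Since $\rank(X'-X)\le2r$, this gives \eqref{eq:crude}.

Let $\epsilon\le\sigma/4$, and denote Hermitian dilations by tildes. Then
\[
\tilde Y=\frac1{2\pi i}\oint_{|z|=\sigma/2}z\,(z-\tilde X-\tilde\Delta)^{-1}dz .
\]
On the contour $\norm{(z-\tilde X)^{-1}}_2\le2/\sigma$, so the Neumann series gives the expansion and its bounds. The formulas for $B_1,B_2$ are the residues computed from $(z-\tilde X)^{-1}=z^{-1}P_{\ker\tilde X}-\tilde X^\dagger+O(z)$. Summing over $j\ge2$ gives \eqref{eq:first}. For $\epsilon>\sigma/4$, the left side of \eqref{eq:first} is at most $4\epsilon\le16\epsilon^2/\sigma$.
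\end{proof}

\section{The Algorithm and Its Reduced Form}\label{sec:alg}

\subsection{Stochastic Iterative Singular Tube Hard Thresholding}
Let $\cX^\star\in\TT_r$ be the target. We observe $y_j=\ip{\cA_j}{\cX^\star}$ for $j=1,\dots,M$, where the $\cA_j$ are independent standard Gaussian tensors. With $f_j(\cX)=\frac12(\ip{\cA_j}\cX-y_j)^2$ and uniform weights, the StoISTHT step \cite[Algorithm 4]{GLMNQ} is
\begin{equation}\label{eq:alg}
\cX^{t+1}=\cH_r\big(\cX^t-\gamma(\ip{\cA_{i_t}}{\cX^t}-y_{i_t})\cA_{i_t}\big).
\end{equation}
Until Section~\ref{sec:repl} we study one pass, $i_t=t+1$, so that $t$ steps use $t$ measurements. The initial point $\cX^0\in\TT_r\setminus\{\cX^\star\}$ and the target are arbitrary but do not depend on the $\cA_j$.

\medskip
\noindent\textbf{Remark.} The contraction factor in \cite[Theorem 4.5]{GLMNQ} is at least $2\sqrt{1-\rho^-/\rho^+}$. Here $\rho^-$ is the restricted convexity constant of the average of the $f_j$, and $\rho^+$ is the average of their restricted smoothness constants. Let $\bar a$ be the average of $\norm{\cA_j}^2$. Testing on coordinate tensors gives $\rho^-\le\bar a/(n_1n_2n_3)$. Testing $f_j$ on $\cH_1(\cA_j)$ gives $\rho^+\ge\bar a/\sqrt{\min(n_1,n_2)}$. Thus the factor exceeds $1$ for all measurements and step sizes as soon as $n_1n_2n_3\ge2$.

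\medskip
We write
\[
n=n_1+n_2,\quad \alpha_i=\frac{n_i}n,\quad m=rn_3,\quad d=mn,\quad \gamma=\frac gd,\quad g_*=\frac2{1+\alpha_1\alpha_2}.
\]
\textbf{Standing assumptions.} The integers $r,n_3$ and a number $\delta\in(0,1/2)$ are fixed. We assume $\alpha_1,\alpha_2\ge\delta$ and $\delta\le g\le1/\delta$, and $n$ is sufficiently large. The positive constants $c,C$, and the lower bound on $n$, depend only on $r,n_3,\delta$ and on any compact set or time horizon named in the statement. They never depend on $\cX^\star$ or $\cX^0$. An event holds \emph{with overwhelming probability} (w.o.p.) if its probability is at least $1-\exp(-n^c)$.

\subsection{Reduction to Fixed Dimension}
The truncations in \eqref{eq:alg} are almost surely unique. The law of the iteration is equivariant under unitary changes of basis in each block, and under scaling $\cX^0$ and $\cX^\star$ together. We may therefore suppose that each $X^\star_k$ is supported in its leading $r\times r$ corner. Unitary matrices of the form $\diag(I_r,\cdot)$, acting on the left and right, fix the target. They can move any matrix of rank at most $r$ into the leading $2r\times2r$ corner.

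We perform such a rotation at the start and after every step. This does not change the joint law of the errors $\norm{\cX^t-\cX^\star}$. Let $x_t$ and $x^\star$ be the $2r\times2r$ corners of the iterate and the target, and put
\[
e_t=x_t-x^\star\in\bigoplus_k\mathbb F_k^{2r\times2r},\qquad P=\diag(I_r,0),\qquad Q=\diag(0,I_r).
\]
Then $x^\star=Px^\star P$. The norms $\norm e$ and $\norm x$ always include all blocks, so $\norm{e_t}=\norm{\cX^t-\cX^\star}$.

Partition $n_1\times n_2$ matrices after row and column $2r$, with indices $0,1$. Let $X'$ be a block of the new iterate before rotation. If $QX'_{00}$ and $X'_{00}Q$ have rank $r$, then
\[
X'=\begin{bmatrix}I\\L\end{bmatrix}X'_{00}\begin{bmatrix}I&N\end{bmatrix},\qquad L=X'_{10}(QX'_{00})^\dagger,\quad N=(X'_{00}Q)^\dagger X'_{01}.
\]
Since $LP=0$ and $PN=0$, the polar factors of the two outer matrices extend to admissible rotations. We use these rotations, so that the new corner is
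\begin{equation}\label{eq:rot}
x'=(I+L^*L)^{1/2}X'_{00}(I+NN^*)^{1/2}.
\end{equation}
Otherwise we make any measurable choice.

Let $A$ be the current measurement in the current bases and let $e=e_t$. Put
\[
G=(A_{k,00})_k,\qquad \xi=\norm G^2,\qquad \zeta=\ip Ge/\norm e,\qquad G^\perp=G-\zeta e/\norm e .
\]
The gradient step is $\Delta=-\gamma\norm e\zeta A$. By Gaussian concentration \cite{Ver}, w.o.p.\ we have $\xi\le n^{0.01}$ and, in every block,
\begin{equation}\label{eq:good}
\norm{A_{11}}_2\le3\sqrt n,\quad \norm{A_{10}^*A_{10}-\beta n_1I}_2\le n^{0.51},\quad \norm{A_{01}A_{01}^*-\beta n_2I}_2\le n^{0.51}.
\end{equation}
From now on each measurement is conditioned on these bounds. The conditioned and original processes can be coupled to agree w.o.p.\ for $\exp(n^c)$ steps. After conditioning, $G,A_{01},A_{10},A_{11}$ remain independent and symmetric, and $G$ remains rotation invariant. Moments of fixed order change by $O(\exp(-n^c))$. The pairs $(\zeta_t,\xi_t)$ are independent and identically distributed, and
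\begin{equation}\label{eq:size}
\norm{\Delta_{00}}\le\gamma\xi\norm e,\qquad \norm\Delta_2^2\le C\gamma\xi\norm e^2 .
\end{equation}

\subsection{The Mean Flow}
Define
\[
\omega(e)=\frac{\min_k\min\{\sigma_r(Qe_k),\sigma_r(e_kQ)\}}{\norm e},\qquad \OO=\{e\neq0:\omega(e)>0\}.
\]
For $e\in\OO$ let $U,V$ be the ranges of $eQ$ and $e^*Q$, and put
\[
\Pi_eY=Y-P_U^\perp YP_V^\perp,\quad W=P_U^\perp eP_V^\perp,\quad R=(Qe)^{\dagger*},\quad S=(eQ)^{\dagger*}.
\]
The matrices $R$ and $S^*$ have the same range as $Q$, and
\begin{equation}\label{eq:RS}
R=RP_V,\qquad S=P_US,\qquad R^*e=P_V,\qquad eS^*=P_U .
\end{equation}
The \emph{mean flow} $\varphi_s$ is the flow of the vector field
\begin{equation}\label{eq:b}
b(e)=-\Pi_ee+\nu(\alpha_1R+\alpha_2S),\qquad \nu_k=\frac{g\beta_k}{2m}\norm e^2 .
\end{equation}
This field is smooth on $\OO$, is homogeneous of degree one, and does not involve the target.

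The target only selects the set $\MM(x^\star)=\{e\in\OO:\rank(x^\star_k+e_k)=r\text{ for all }k\}$. On this set $x=x^\star+e$ satisfies $Qx=Qe$ and $xQ=eQ$, so $U,V$ are the ranges of $x,x^*$. Hence $\MM(x^\star)$ is a closed submanifold of $\OO$ whose tangent space is the range of $\Pi_e$. It is invariant under the flow.

Next define
\[
D(e)=\frac1m\sum_k\beta_k\sum_{i=1}^r\Big(\alpha_1\log\frac{\norm e}{\sigma_i(Qe_k)}+\alpha_2\log\frac{\norm e}{\sigma_i(e_kQ)}\Big),\qquad
\Phi=\Big(1-\frac g2\Big)\log\norm e+\frac g2D .
\]
All terms of $D$ are nonnegative, so $D$ is bounded exactly when $\omega$ is bounded away from zero. The gradients of $\sum_i\log\sigma_i(Qe)$ and $\sum_i\log\sigma_i(eQ)$ are $R$ and $S$. Together with \eqref{eq:RS} this gives
\begin{equation}\label{eq:grad}
b=-\norm e^2\,\Pi_e\nabla\Phi,\qquad \frac{\ip e{b(e)}}{\norm e^2}=-\Big(1-\frac g2\Big)+w(e),\qquad w(e)=\frac{\sum_k\norm{W_k}^2}{\norm e^2}\in[0,1].
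\end{equation}
Thus $\Phi$ does not increase along the flow, and $\log\norm e$ changes at a bounded rate. It follows that the flow exists for all $s\ge0$. Over bounded times it keeps a compact subset of $\OO$ inside a compact subset of $\OO$, uniformly in $g$ and $\alpha_1$.

\section{Convergence Analysis}\label{sec:cnvg}

We first show that the algorithm follows the mean flow. We then show that for $g<g_*$ it cannot remain in a compact subset of $\OO$. The theorems follow by scaling. Expectations of a single step are conditional on the past.

\subsection{Approximation by the Mean Flow}

\begin{lemma}\label{lem:step}
Let $K\subset\OO$ be compact. If $e_t=e\in K$, then $\norm{e_{t+1}-e}\le C\gamma\xi$ and
\begin{equation}\label{eq:step}
e_{t+1}=e+\gamma\big(\zeta^2b(e)-\norm e\,\zeta\,\Pi_eG^\perp+\varrho\big),\qquad \norm\varrho\le Cn^{-0.48},\quad\norm{\E\varrho}\le C\gamma .
\end{equation}
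For fixed $s_0$, w.o.p.\ $\norm{e_{t+j}-\varphi_{\gamma j}(e)}\le n^{-0.4}$ for all $0\le j\le s_0/\gamma$.
\end{lemma}

\begin{proof}
We have $\sigma_r(x)\ge\sigma_r(Qe)\ge c$, so the expansion of Lemma~\ref{lem:svd} applies. In \eqref{eq:rot}, the difference $x'-X'_{00}$ involves $X'_{00}$ only through $QX'_{00}$ and $X'_{00}Q$. These are small perturbations of $Qe$ and $eQ$. Therefore
\[
e_{t+1}-e=\Pi_e\Delta_{00}+F_2(\Delta,\Delta)+F_3(\Delta,\Delta,\Delta)+O(\norm\Delta_2^4),
\]
where the multilinear maps $F_j$ and the remainder are bounded independently of $n$ and $x^\star$. With \eqref{eq:size} this proves the first claim.

Write $\Delta=\Delta_0+\Delta_1$, where $\Delta_0$ is the corner part. To first order $L=\Delta_{10}R^*$ and $N=S^*\Delta_{01}$. So \eqref{eq:rot} and the formula for $B_2$ give
\[
F_2(\Delta_1,\Delta_1)=\tfrac12R\Delta_{10}^*\Delta_{10}P_V+\tfrac12P_U\Delta_{01}\Delta_{01}^*S+P_U^\perp\Delta_{01}\Delta_{01}^*x^{\dagger*}+x^{\dagger*}\Delta_{10}^*\Delta_{10}P_V^\perp .
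\]
Replace $A_{10}^*A_{10}$ by $\beta n_1I$ and $A_{01}A_{01}^*$ by $\beta n_2I$. The last two terms vanish, and the first two become $\gamma\zeta^2\nu(\alpha_1R+\alpha_2S)$. By \eqref{eq:good} the replacement error is $O(\gamma^2n^{0.52})$. Its mean is $O(\gamma^2)$, because $\zeta$ is independent of $A_{01}$ and $A_{10}$.

The terms $F_2(\Delta_0,\Delta_1)$, $F_2(\Delta_1,\Delta_0)$ and $F_3(\Delta_1,\Delta_1,\Delta_1)$ are $O((\gamma\xi)^{3/2})$. They are odd in $\Delta_1$ and so have mean zero. All remaining nonlinear terms are $O(\gamma^2\xi^2)$. Since $\Delta_{00}=-\gamma(\zeta^2e+\norm e\zeta G^\perp)$, we obtain \eqref{eq:step}.

In particular, an increment equals $\gamma b(e)+O(\gamma^2)$ plus a martingale difference of size $O(n^{-0.99})$. Stop the process when it leaves a compact neighborhood of the trajectories from $K$ up to time $s_0$. By Azuma's inequality the martingale stays below $n^{-0.45}$ w.o.p., and Gronwall's inequality gives the last claim.
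\end{proof}

The initial error need not lie in $\OO$; it does not when $\cX^0=0$. The gradient noise itself removes this degeneracy.

\begin{lemma}\label{lem:nondeg}
Fix $\tau\in(0,1]$. There is $c_\tau>0$ such that, for $n$ large in terms of $\tau$, the following hold w.o.p., with $c,C$ independent of $\tau$.
\begin{enumerate}
\item[(i)] $c\le\norm{e_t}/\norm{e_0}\le C$ for $t\le2/\gamma$.
\item[(ii)] $\min_k\sigma_r(x_{t,k})\ge c\sqrt\tau\norm{e_t}$ and $\omega(e_t)\ge c_\tau$ for $\tau/\gamma\le t\le n^2$.
\item[(iii)] If $\cX^0=0$, then $\norm{x_t}\le C\sqrt\tau\norm{e_0}$ at $t=\lceil\tau/\gamma\rceil$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h_t=\min\{\bar h,\min_k\sigma_r(x_{t,k})^2/\norm{e_t}^2\}$, where $\bar h\le1$ is a small constant. Consider one step, scaled so that $\norm{e_t}=1$. The error is supported in the corner, and the corner of $B_1(\Delta)$ depends only on $\Delta_{00}$. Thus Lemma~\ref{lem:svd} and \eqref{eq:size} give
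\begin{equation}\label{eq:normstep}
\big|\norm{e_{t+1}}^2-1\big|\le C\min\big\{\sqrt{\gamma\xi},\ \gamma\xi/\sqrt{h_t}\big\}.
\end{equation}
Let $Z$ have $r$ orthonormal columns, supported in the first $2r$ coordinates, whose span contains the range of $X^*$. Split $(X+\Delta)Z$ after row $2r$ and use \eqref{eq:good}. We get
\[
\sigma_r(X')^2\ge\sigma_r((X+\Delta)Z)^2\ge(\sqrt{h_t}-\gamma\xi)_+^2+c\gamma\zeta^2 .
\]
Dividing by $\norm{e_{t+1}}^2$ and using \eqref{eq:normstep} yields
\begin{equation}\label{eq:barrier}
h_{t+1}\ge\min\{\bar h,\ h_t+\gamma\chi_t\},\qquad \chi_t=c\zeta_t^2-C\bar h^{1/2}\xi_t .
\end{equation}
Choose $\bar h$ so that $\E\chi_t$ is at least a positive constant. By Hoeffding's inequality, w.o.p.\ every interval $J$ of times up to $n^2$ satisfies
\begin{equation}\label{eq:hoeff}
\sum_{t\in J}\chi_t\ge c|J|-n^{0.05},\qquad\sum_{t\in J}\xi_t\le C|J|+n^{0.05}.
\end{equation}
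Iterating \eqref{eq:barrier} gives $h_t\ge\min\{\bar h,c\gamma t\}-\gamma n^{0.05}$. Hence $h_t\ge c\min\{1,\gamma t\}$ for $n^{0.1}\le t\le n^2$, which proves the first part of (ii).

Now sum \eqref{eq:normstep}. The first $n^{0.1}$ steps contribute $o(1)$. By \eqref{eq:hoeff}, a later dyadic interval $[t,2t)$ with $t\le2/\gamma$ contributes $O(\sqrt{\gamma t})$. This proves (i). If $\cX^0=0$, then (i) and \eqref{eq:crude} give $\norm{x_{t+1}}^2\le\norm{x_t}^2+C\gamma\xi_t\norm{e_0}^2$ for $t\le 2/\gamma$, and (iii) follows from \eqref{eq:hoeff}.

Finally let $\tilde h_t=\min\{h_\tau',\omega(e_t)^2\}$, where $h'_\tau$ is a small constant. Let $t\ge\tau/(2\gamma)$, and again scale so that $\norm{e_t}=1$. Since $h_t\ge c\tau$, \eqref{eq:first} gives $X'Z=(X+\Delta)Z+O_\tau(\gamma\xi)$. Delete the first $r$ rows of this matrix and split the rest after the original row $2r$. This gives
\[
\sigma_r(Qe_{t+1})^2\ge\big(\tilde h_t^{1/2}-C_\tau\gamma\xi\big)_+^2+\big(c\sqrt\gamma|\zeta|-C_\tau\gamma\xi\big)_+^2 ,
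\]
and the same bound holds for $e_{t+1}Q$. So $\tilde h_t$ satisfies \eqref{eq:barrier} with cap $h'_\tau$ and with $\chi_t=c\zeta_t^2-C_\tau(h'_\tau)^{1/2}\xi_t-o(1)$. For small $h'_\tau$, the same argument started at time $\tau/(2\gamma)$ completes the proof of (ii).
\end{proof}

\subsection{Escape from Equilibria}
The next lemma is the source of the constant $g_*$.

\begin{lemma}\label{lem:saddle}
Let $g<g_*$ and $b(e)=0$. Then the Jacobian of $b$ at $e$ has a positive eigenvalue with an eigenvector $Y$ such that $\Pi_eY=Y$ and $\ip Ye=0$.
\end{lemma}

\begin{proof}
By \eqref{eq:grad},
\[
\sum_k\norm{W_k}^2=\Big(1-\frac g2\Big)\norm e^2=\frac{2-g}g\sum_kr\nu_k .
\]
Each $W_k$ has rank at most $r$, and $g<g_*$ means $(2-g)/g>\alpha_1\alpha_2$. So in some block $\theta=\norm W_2$ satisfies
\begin{equation}\label{eq:theta}
\theta^2>\alpha_1\alpha_2\nu .
\end{equation}
We work in this block, where $e=W+\nu(\alpha_1R+\alpha_2S)$. By \eqref{eq:RS}, the matrix $\Gamma=Se^*R$ equals both $P_UR$ and $SP_V$. Substituting the expression for $e$ into $P_V=R^*eP_V$ and $P_U=P_UeS^*$ gives
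\begin{equation}\label{eq:Gamma}
P_V=\nu\Gamma^*\Gamma+\alpha_1\nu R^*P_U^\perp R,\qquad P_U=\nu\Gamma\Gamma^*+\alpha_2\nu SP_V^\perp S^* .
\end{equation}
In particular $\nu\norm\Gamma_2^2\le1$.

Choose unit vectors $a\perp U$ and $a'\perp V$ with $Wa'=-\theta a$ and $W^*a=-\theta a'$. The identities $R^*ea'=0$ and $Se^*a=0$ become
\[
\theta R^*a=\alpha_2\nu\,\Gamma^*Sa',\qquad\theta Sa'=\alpha_1\nu\,\Gamma R^*a .
\]
Hence $\theta^2\norm{R^*a}\le\alpha_1\alpha_2\nu\norm{R^*a}$, and \eqref{eq:theta} forces $R^*a=0$ and $Sa'=0$. It follows that
\[
Qa=Qa'=0,\qquad ea'=-\theta a,\qquad e^*a=-\theta a'.
\]

The map $P_U^\perp R:V\to U^\perp$ acts between spaces of dimension $r$, and its adjoint annihilates $a$. So it annihilates a unit vector $v\in V$. Put $\sigma=\sqrt\nu$ and $u=\sigma Rv=\sigma\Gamma v=\sigma Sv$. The first identity in \eqref{eq:Gamma} gives $\nu\Gamma^*\Gamma v=v$. Thus $u$ is a unit vector in $U$, and $\nu\Gamma\Gamma^*u=u$. The second identity then gives $P_V^\perp S^*u=0$, so $S^*u=\Gamma^*u=v/\sigma$. Therefore
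\[
Qu=u,\qquad Qv=v,\qquad ev=\sigma u,\qquad e^*u=\sigma e^*Rv=\sigma v .
\]

We have shown that $e$ has an orthogonal direct summand $\diag(-\theta,\sigma)$ in the bases $(a,u)$ and $(a',v)$. In both bases $Q$ acts as $\diag(0,1)$. Perturb $e$ by $Y=p\,av^*+q\,ua'^*$ with $p,q$ real. Then $\Pi_eY=Y$ and $\ip Ye=0$, so no $\nu_k$ changes to first order. Formula \eqref{eq:b} respects the direct sum, so to first order only this summand changes. On it, again to first order,
\[
\Pi_ee=\begin{bmatrix}0&p-\theta q/\sigma\\q-\theta p/\sigma&\sigma\end{bmatrix},\qquad
\nu R=\begin{bmatrix}0&0\\q&\sigma\end{bmatrix},\qquad
\nu S=\begin{bmatrix}0&p\\0&\sigma\end{bmatrix}.
\]
The Jacobian thus preserves the $(p,q)$-plane and acts on it by
\[
\begin{bmatrix}-\alpha_1&\theta/\sigma\\\theta/\sigma&-\alpha_2\end{bmatrix}.
\]
By \eqref{eq:theta} this matrix has negative determinant, and hence a positive eigenvalue.
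\end{proof}

\begin{lemma}\label{lem:escape}
Let $g\le g_*-\delta$ and let $K\subset\OO$ be compact. There are $\rho,C>0$ such that the process started at any $e\in K$ leaves the ball of radius $\rho$ around $e$ within $C\gamma^{-1}\log n$ steps, with probability at least $1-n^{-10}$.
\end{lemma}

\begin{proof}
Adjoin $g$ and $\alpha_1$ to the state as constant coordinates. They range over a compact set. By Lebesgue's number lemma it suffices to find, around each point $z_0$ of the enlarged compact set, a neighborhood that is left in the stated time. If $b(z_0)\neq0$, the flow leaves a small neighborhood in bounded time, and Lemma~\ref{lem:step} applies.

Let $b(z_0)=0$. Split $z-z_0=(z_u,z_{cs})$ according to the eigenvalues of the Jacobian with positive and nonpositive real part. The center-stable manifold theorem \cite{Kel} provides a locally invariant graph $z_u=\Psi(z_{cs})$, where $\Psi$ is $C^2$ and vanishes at $0$ together with its derivative. Put $\eta=z_u-\Psi(z_{cs})$.

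The derivative $\dot\eta$ along the flow vanishes where $\eta=0$. Hence $\dot\eta=(J_u+o(1))\eta$ as $z\to z_0$, where $J_u$ is the unstable part of the Jacobian. For a suitable inner product on the unstable space and some $\lambda>0$, we get $\ip\eta{\dot\eta}\ge\lambda|\eta|^2$ near $z_0$.

Let $\eta'$ be the value after one step. On a small neighborhood of $z_0$, Lemma~\ref{lem:step} gives
\[
|\eta'-\eta|\le C\gamma\xi,\qquad\E(\eta'-\eta)=\gamma\dot\eta+O(\gamma^2),\qquad\E|\eta'-\eta|^2\ge c\gamma^2 .
\]
For the last bound, note that $\zeta G^\perp$ is isotropic in $e^\perp$. At $z_0$ this space contains the vector $Y$ of Lemma~\ref{lem:saddle}, which is fixed both by $\Pi_e$ and by the derivative of $\eta$. The bound extends to nearby points by continuity.

Put $q=\Lambda\gamma+|\eta|^2$ with a constant $\Lambda\ge1$. After shrinking the neighborhood,
\[
\E(q'-q)\ge2\lambda\gamma|\eta|^2+c\gamma^2,\qquad\E(q'-q)^2\le C(\gamma^2|\eta|^2+\gamma^4),\qquad|q'-q|\le q/2 .
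\]
Use $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$, together with $q\ge\Lambda\gamma$. For $\Lambda$ large we obtain
\[
\E\frac q{q'}\le1-\frac{\lambda\gamma|\eta|^2+c\gamma^2/2}q\le1-c'\gamma .
\]
In the neighborhood $c\le1/q\le1/\gamma$. So the probability of staying there for $t$ steps is at most $C\gamma^{-1}(1-c'\gamma)^t$.
\end{proof}

The equilibria are not isolated, so leaving one small ball need not lower $\Phi$ by a fixed amount. We bound the number of balls visited by bounding the length of the path.

\begin{lemma}\label{lem:compact}
Let $g\le g_*-\delta$ and let $K\subset\OO$ be compact. With probability at least $1-n^{-9}$, the process started in $K$ leaves $K$ within $C\gamma^{-1}\log n$ steps, and up to and including that step $\Phi$ exceeds its initial value by at most $1$.
\end{lemma}

\begin{proof}
Choose $K'=\{c\le\norm e\le C,\ \omega(e)\ge c\}$ containing a neighborhood of all trajectories from $K$ up to time $2$. Let
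\[
\mu(\ell)=\min\{\norm{\Pi_e\nabla\Phi(e)}:e\in K'\cap\MM(x^\star),\ \Phi(e)=\ell\},
\]
with $\mu(\ell)=\infty$ if the set is empty. We claim that $\int d\ell/\mu(\ell)\le C$, uniformly in $x^\star,g,\alpha_1$.

The argument is that of \cite{Kur,DK}. All objects here are definable in the real exponential field, jointly with these parameters. We use three standard properties of this o-minimal structure \cite{vdDM}: definable families admit definable selections; definable curves are piecewise $C^1$; and the finite members of a definable family have bounded cardinality. Select a minimizer $z(\ell)$ definably. The curve $z$ is injective, and differentiating $\Phi(z(\ell))=\ell$ gives $1\le\mu(\ell)\norm{z'(\ell)}$ outside a finite set. The curve lies in $K'$ and meets almost every hyperplane in a uniformly bounded number of points. By the Cauchy--Crofton formula its length is bounded, which proves the claim.

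Put $\kappa=n^{-0.2}$ and $\psi(\ell)=\int_{-\infty}^\ell d\ell'/\max\{\mu(\ell'),\kappa\}$. Then $0\le\psi\le C$, and $\psi$ is $\kappa^{-1}$-Lipschitz. For $y\ge\mu$ we have $y^2/\max\{\mu,\kappa\}\ge y-\kappa$. Apply this with $y=\norm{\Pi_e\nabla\Phi}$ and use \eqref{eq:grad}. We find that a trajectory from $K\cap\MM(x^\star)$ of duration at most $2$ has length at most the decrease of $\psi\circ\Phi$ along it, plus $C\kappa$.

Divide time into windows of $\lceil1/\gamma\rceil$ steps. In each window that starts in $K$, the process w.o.p.\ stays within $n^{-0.4}$ of the trajectory from its starting point. Suppose that it remains in $K$ for $j\le\log^2n$ windows. By telescoping, the lengths of the corresponding trajectories add up to at most
\[
C+Cj(\kappa+n^{-0.4}/\kappa)\le C+1 .
\]
By Lemma~\ref{lem:escape}, each group of $C\log n$ consecutive windows contributes at least $\rho/2$ to this sum, except with probability $n^{-10}$. Hence the number of complete groups is bounded by a constant. Finally, $\Phi$ increases by at most $Cn^{-0.4}$ in each window.
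\end{proof}

\subsection{The Step Size Threshold}

\begin{theorem}\label{thm:conv}
Let $\cX^\star,\cX^0\in\TT_r$ be distinct and let $g\le g_*-\delta$. With probability at least $1-n^{-5}$, for all $0\le t\le n^2$,
\begin{equation}\label{eq:main}
n^{-C}\exp\Big(-\frac{g(2-g)t}d\Big)\le\frac{\norm{\cX^t-\cX^\star}^2}{\norm{\cX^0-\cX^\star}^2}\le n^{C}\exp\Big(-\frac{g(2-g)t}d\Big),
\end{equation}
where $C=C(r,n_3,\delta)$. The lower bound holds for every $g\in[\delta,1/\delta]$. The upper bound also holds for $g\le2-\delta$ if $\norm{\cX^0-\cX^\star}\le c\,\theta_{\min}$, where $\theta_{\min}$ is the least nonzero singular value among the blocks of $\cX^\star$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:nondeg} with $\tau=1$, and put $t_0=\lceil1/\gamma\rceil$. Then w.o.p.\ $\omega(e_t)\ge c_1$ for $t_0\le t\le n^2$. Whenever $\omega(e_t)\ge c_1$, Lemma~\ref{lem:step} applies after scaling. With \eqref{eq:grad} it gives
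\[
\E\log\frac{\norm{e_{t+1}}}{\norm{e_t}}=-\gamma\Big(1-\frac g2\Big)+\gamma w(e_t)+O(\gamma^2).
\]
Stop the associated martingale when $\omega<c_1$. Its increments are $O(n^{-0.99})$, and its total conditional variance is $O(\gamma^2n^2)=O(1)$. By Freedman's inequality it stays below $\log n$ in absolute value, except with probability $2\exp(-c\log^2n)$. Together with Lemma~\ref{lem:nondeg}(i), this gives
\begin{equation}\label{eq:log}
\log\frac{\norm{e_t}}{\norm{e_0}}=-\Big(1-\frac g2\Big)\gamma t+\gamma\sum_{t_0\le j<t}w(e_j)+O(\log n),\qquad t\le n^2 .
\end{equation}
Since $w\ge0$, the lower bound follows. For the upper bound we show that $\gamma\sum_jw(e_j)\le C\log n$.

We have $W=-P_U^\perp x^\star P_V^\perp$. If $\theta aa'^*$ is a term of the SVD of $x^\star$, then $\theta P_U^\perp a=-P_U^\perp ea'$. So $\norm{P_U^\perp a}\le\norm e/\theta$, and similarly $\norm{P_V^\perp a'}\le\norm e/\theta$. Summing over the nonzero singular values $\theta_i$ of all blocks, of which there are at most $m$, we get
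\begin{equation}\label{eq:w}
w(e)\le\sqrt{w(e)}\le\sum_i\min\Big\{\frac{\theta_i}{\norm e},\frac{\norm e}{\theta_i}\Big\}.
\end{equation}

Let $g\le g_*-\delta$. Put $\ell_j=\log\norm{e_{t_j}}$, and let $t_{j+1}$ be the first time after $t_j$ at which $|\log\norm{e_t}-\ell_j|>H$. Here $H$ is a large constant. After scaling, apply Lemma~\ref{lem:compact} to
\[
K=\{e:|\log\norm e|\le H,\ \omega(e)\ge c_1\}.
\]
A union bound over $j\le n^2$ costs at most $2n^{-7}$. Up to time $n^2$ the process can leave $K$ only through the condition on the norm. So each epoch $[t_j,t_{j+1})$ lasts at most $C\gamma^{-1}\log n$ steps. During an epoch $\Phi$ rises by at most $1$, while $D$ is bounded in terms of $c_1$ and $1-g/2\ge\delta/2$. For large $H$ the norm therefore cannot exit upwards, and $\ell_{j+1}<\ell_j-H$. By \eqref{eq:w},
\[
\gamma\sum_{t_0\le t<n^2}w(e_t)\le C\log n\sum_i\sum_j\exp\big(-|\ell_j-\log\theta_i|\big)\le C'\log n .
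\]

For the local statement, \eqref{eq:w} gives $w\le\delta/4$ as long as $\norm e\le\delta\theta_{\min}/(4m)$. In this region the flow decreases $\log\norm e$ at rate at least $\delta/4$. If $c$ is small, then $e_{t_0}$ lies well inside the region by Lemma~\ref{lem:nondeg}(i). By Lemma~\ref{lem:step}, w.o.p.\ each window of $\lceil1/\gamma\rceil$ steps then decreases $\log\norm e$ by at least $\delta/8$. So the process stays in the region, and \eqref{eq:w} gives $\gamma\sum_tw(e_t)\le C$.
\end{proof}

The lower bound shows that the error grows exponentially when $g>2$. The rate in \eqref{eq:main} is best at $g=1$, and $g_*\ge8/5$.

\begin{corollary}\label{cor:best}
Let $\gamma=1/d$ and $\varepsilon\in(0,1)$. Suppose that $T=\lceil2d\log(1/\varepsilon)+Cd\log n\rceil$ is at most $n^2$. Then one pass over $T$ measurements gives $\norm{\cX^T-\cX^\star}\le\varepsilon\norm{\cX^0-\cX^\star}$ with probability at least $1-n^{-5}$.
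\end{corollary}

For comparison, a Kaczmarz step with a fresh Gaussian row in a known subspace of dimension $d$ multiplies the expected squared error by $1-1/d$. StoISTHT attains this rate after a delay of $O(d\log n)$ steps. We now show that $g_*$ cannot be increased.

\begin{theorem}\label{thm:fail}
Let $g_*+\delta\le g\le2-\delta$ and $\cX^0=0$. Let $\cX^\star=\cU*\cV^T$ be a t-product, where $\cU\in\R^{n_1\times r\times n_3}$ and $\cV\in\R^{n_2\times r\times n_3}$ satisfy $\cU^T*\cU=\cV^T*\cV=\mathcal I$. Then w.o.p.
\[
\norm{\cX^t-\cX^\star}\ge(1-\delta)\norm{\cX^\star}\qquad\text{for all }t\le\exp(n^c).
\]
\end{theorem}

\begin{proof}
All Fourier slices of $\cX^\star$ have the same $r$ equal nonzero singular values. After scaling, $x^\star_k=\theta_kP$ with $\theta_k=\sqrt{\beta_k}$, so $\norm{x^\star}^2=m$. In each block put
\[
p=\norm{Px_k},\qquad q=\norm{x_kP},\qquad z_k=\sqrt{p^2+q^2},\qquad\sigma=\sigma_r(x_k),
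\]
and let $z=\max_kz_k$. Then $\norm e^2=m+\norm x^2+O(z)$.

\emph{Differential inequalities.} Along the flow, for almost every time,
\begin{align}
\frac d{ds}\norm x^2&=gm-(2-g)\norm x^2+O(z),\label{eq:f1}\\
\dot\sigma&\ge\nu/\sigma-\sigma-\theta\min\{1,z/\sigma\},\label{eq:f2}\\
z_k\dot z_k&\le2\theta pq/\sigma-(1-\alpha_2\nu/\sigma^2)p^2-(1-\alpha_1\nu/\sigma^2)q^2.\label{eq:f3}
\end{align}
To verify these, note that $R^*x=P_V$ and $xS^*=P_U$, and that $\Pi_e$ fixes $x$, $Px$ and $xP$. Pairing \eqref{eq:b} with $x$ gives \eqref{eq:f1}. For a suitable singular pair $u,v$ belonging to $\sigma$,
\[
\dot\sigma=\re u^*\dot xv=\theta\re u^*Pv-\sigma+\nu/\sigma,\qquad\sigma\norm{Pu}\le p,
\]
which gives \eqref{eq:f2}. Pairing with $Px$ gives
\[
p\dot p=\theta\re\tr(PxP)-p^2+\alpha_2\nu\tr(PP_U).
\]
Here $\tr(PP_U)=\norm{Pxx^\dagger}^2\le p^2/\sigma^2$ and $|\tr(PxP)|=|\tr(Px\,x^\dagger\,xP)|\le pq/\sigma$. Adding the corresponding bound for $q$ gives \eqref{eq:f3}.

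\emph{A trapping region.} Put $\bar\nu_k=\beta_kg/(2-g)$. For constants $0<\epsilon_1\ll\epsilon_2\ll\epsilon_3\ll1$, let $\Omega\subset\MM(x^\star)$ be defined by
\[
z\le\epsilon_1,\qquad\Big|\norm x^2-\frac{gm}{2-g}\Big|\le\epsilon_2,\qquad\sigma_r(x_k)^2\ge\bar\nu_k-\epsilon_3\quad\text{for all }k .
\]
Since $\sigma_r(Qx)$ and $\sigma_r(xQ)$ are at least $\sigma-z$, the set $\Omega$ lies in a fixed compact subset of $\OO$. On and near $\Omega$ we have $\nu=\bar\nu+O(\epsilon_2)$. The right side of \eqref{eq:f3} decreases with $\sigma$, and at $\sigma^2=\nu=\bar\nu$ it equals
\[
2\sqrt{(2-g)/g}\;pq-\alpha_1p^2-\alpha_2q^2 .
\]
This form is negative definite because $g\ge g_*+\delta$. Hence $\dot z_k\le-cz_k$ on and near $\Omega$. Also, \eqref{eq:f2} gives $\frac d{ds}\sigma^2\ge2(\bar\nu-\sigma^2)-C\epsilon_2$ there. Together with \eqref{eq:f1}, this shows that $\Omega$ is forward invariant, and that after time $1$ all its defining inequalities hold with a fixed margin.

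\emph{Entering the region.} Let $\tau$ be small and $t_1=\lceil\tau/\gamma\rceil$. By Lemma~\ref{lem:nondeg}, w.o.p.\ at time $t_1$ we have $\norm x\le C\sqrt\tau$, $\sigma\ge c\sqrt\tau$ and $\omega\ge c_\tau$. Start the flow at this point.

As long as $z\le\epsilon_1$, \eqref{eq:f1} keeps $\norm x$ bounded, we have $\nu\ge c$, and \eqref{eq:f2} gives $\sigma(s)^2\ge c\min\{1,s\}$. The same two inequalities provide a time $s_0$, independent of $\tau$, with the following property: if $z\le\epsilon_1$ on $[0,s_0]$, then the last two conditions defining $\Omega$ hold at $s_0$ with $\epsilon_2/2$ and $\epsilon_3/2$.

It remains to control $z$. By \eqref{eq:f3} and $\alpha_i\le1-\delta$, and then by \eqref{eq:f2},
\[
\frac{\dot z_k}{z_k}\le\frac\theta\sigma+(1-\delta)\frac\nu{\sigma^2}\le(1-\delta)\frac{\dot\sigma}\sigma+1+\frac{2\theta}\sigma
\]
wherever $z_k>0$. The integral of $1/\sigma$ up to time $s_0$ is bounded independently of $\tau$. So, as long as $z\le\epsilon_1$ and $s\le s_0$,
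\[
z_k(s)\le C\,z_k(0)\,\sigma(0)^{-(1-\delta)}\le C'\tau^{\delta/2}.
\]
Fix $\tau$ so small that this is at most $\epsilon_1/2$. Then $z\le\epsilon_1/2$ on all of $[0,s_0]$, and at time $s_0$ the flow is in $\Omega$ with a fixed margin.

By Lemma~\ref{lem:step}, w.o.p.\ the process follows this trajectory into $\Omega$. From any point of $\Omega$, it w.o.p.\ stays within $n^{-0.4}$ of $\Omega$ for $\lceil1/\gamma\rceil$ steps and ends in $\Omega$. A union bound covers $\exp(n^c)$ such windows. Thus $z\le2\epsilon_1$ from time $t_1$ on. Before $t_1$, the proof of Lemma~\ref{lem:nondeg}(iii) gives $z\le C\sqrt\tau$. For small $\epsilon_1$ and $\tau$ we conclude that $\norm{e_t}^2\ge m-O(z)\ge(1-\delta)^2m$ throughout.
\end{proof}

\noindent\textbf{Remark.} For this target and any $g<2$, the point $x_k=\sqrt{\bar\nu_k}\,Q$ is an equilibrium. The Gronwall estimate in Lemma~\ref{lem:step} shows that a run started there stays nearby for $cd\log n$ steps. So a polynomial factor is necessary in the upper bound of \eqref{eq:main}.

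\subsection{Sampling with Replacement}\label{sec:repl}
In \cite{GLMNQ} the indices are drawn independently, so a measurement can be used again. Our estimates tolerate about $\sqrt n$ such repetitions.

\begin{theorem}\label{thm:repl}
Let $n\le T\le n^2$, and let the $i_t$ be independent and uniform on $\{1,\dots,M\}$. Then the conclusions of Theorems~\ref{thm:conv} and~\ref{thm:fail} hold for all $t\le T$ with probability at least $1-n^{-5}-CT^2/(M\sqrt n)$.
\end{theorem}

\begin{proof}
Reveal each measurement when it is first used, and number the measurements in that order. Call a step \emph{repeated} if its index has occurred before. A net argument for Gaussian matrices \cite{Ver} shows that w.o.p.
\[
\sum_{j\le T}|a^*A_{j,k}a'|^2\le CT
\]
for all blocks $k$ and all unit vectors $a,a'$. While this bound holds for the measurements revealed so far, their corners have total squared norm at most $CT$ in any bases. Hence
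\[
\E\big[(1+\xi_t)\mathbf 1_{\{t\text{ is repeated}\}}\big]\le CT/M .
\]
By Markov's inequality, apart from a further event of probability $CT^2/(M\sqrt n)$, we have
\begin{equation}\label{eq:budget}
\sum_{t\text{ repeated}}(1+\xi_t)\le\sqrt n,\qquad\text{and no step before }n^{0.6}\text{ is repeated}.
\end{equation}
Modify the process so that it skips any repeated step that would violate \eqref{eq:budget}, and count time by fresh steps. It suffices to treat this process, since a time shift of $\sqrt n$ does not affect \eqref{eq:main}.

Fresh steps have the same conditional law as before. Repeated steps still satisfy $\norm A_2\le C\sqrt n$, and hence \eqref{eq:size}, with $\sum\gamma\xi_t\le Cn^{-1/2}$. We check their effect on each estimate.

In Lemma~\ref{lem:nondeg}, they lower $h_t$ and $\tilde h_t$ by $O(n^{-1/2})$ in total. This happens only after time $n^{0.6}$, when the lower bound on $h_t$ is already $cn^{-0.4}$. They add $O(n^{-0.3})$ to the sum of \eqref{eq:normstep}, and $O(n^{-1/2})$ to the sum that proves (iii).

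On a compact subset of $\OO$, they move the state by $O(n^{-1/2})$ in total, by the first part of the proof of Lemma~\ref{lem:step}. This is absorbed in the error $n^{-0.4}$ of that lemma and in the error term of \eqref{eq:log}.

In Lemma~\ref{lem:escape}, the function $\log q$ is $C\gamma^{-1/2}$-Lipschitz. So all repeated steps together change $q$ by a bounded factor, and the probability bound changes by a bounded factor. The remaining arguments use only these estimates.
\end{proof}

For example, take $\gamma=1/d$ and $M=\lceil n^{3/2}\log^3n\rceil$, which is $o(n_1n_2n_3)$. Then Algorithm 4 of \cite{GLMNQ} reaches any fixed inverse polynomial accuracy in $O(d\log n)$ steps, with probability tending to one.

\section{Conclusion}\label{sec:con}

StoISTHT needs neither batches nor a warm start to recover a tensor from Gaussian measurements. Its behavior is governed by $g=\gamma d$. Below $g_*$ it converges globally, at a rate independent of the target. Between $g_*$ and $2$ it converges locally, but its own gradient noise can hold it away from the target. Above $2$ it diverges.

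Our results assume noiseless Gaussian measurements, and the constants depend on $r$ and $n_3$ in a way that we have not quantified. We have not treated the critical value $g=g_*$. It also remains open whether the same threshold governs many passes over a fixed set of only $O(d\log n)$ measurements.

\end{document}
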